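# A Short Regret Analysis for Fair Multi-Agent Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fair multi-agent bandit problem, a learner seeks a distribution over $K$ arms that maximizes the product of the expected rewards of $N$ agents. Jones, Nguyen and Nguyen gave an efficient algorithm whose regret over $T$ rounds is $\widetilde O(\sqrt{NKT}+NK)$ with high probability. We give a short, self-contained proof of their theorem, for the same algorithm and the same confidence widths. The main step is a telescoping sum showing that an error bound of the form $u-m\le\varepsilon(1-m)+b$ passes from $N$ factors to their product with no increase in $\varepsilon$. All rounds after initialization can then be treated alike. With probability at least $1-\delta$, the regret is at most $9L\sqrt{NKT}+33L^2NK$, where $L=\ln(4NKT/\delta)$.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ arms and sees a random reward from that arm only. Hossain, Micha and Shah (2021) introduced a multi-agent version (MA-MAB), in which each pull gives a separate reward to each of $N$ agents. An arm with the largest total reward may give some agents nothing. The learner therefore chooses a distribution over the arms, and is judged by the product of the agents' expected rewards. This product is the *Nash social welfare* (Nash 1950; Kaneko and Nakamura 1979).

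Hossain et al. obtained regret of order $\sqrt T$ with an upper confidence bound (UCB) algorithm, but left its efficient implementation open. Jones, Nguyen and Nguyen (2023) moved the confidence bonus inside the product, so that each round requires only a convex program. Their main theorem bounds the regret by $\widetilde O(\sqrt{NKT}+NK)$ (see Table 1).

The difficult part of that theorem is the factor $\sqrt N$, since adding up the agents' worst-case estimation errors gives a factor $N$. The original proof has four stages:

1. It groups the agents into dyadic level sets and divides the rounds into two classes by the sizes of these sets.
2. In one class it shows that the optimistic welfare is negligible.
3. In the other it bounds the agents' total optimistic loss and converts this to a bound on their empirical loss.
4. It solves an inequality that has the accumulated confidence widths on both sides.

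This suggests a question.

*Can the factor $\sqrt N$ be read directly from the product form of the objective?*

**Our main contribution** is a proof that does so. One telescoping sum, Lemma 4.1, replaces all four stages. The two probabilistic estimates that remain each follow from Markov's inequality, and we prove both in full. No cited result is used in the proofs. Since the algorithm is unchanged, we refer to Jones et al. for experiments.

**Table 1.** UCB guarantees for the MA-MAB problem, with $L=\ln(4NKT/\delta)$.

| Algorithm | Regret bound | Efficient | Reference |
|---|---|---|---|
| UCB with an additive bonus | $\widetilde O\big(K\sqrt{NT\min\{N,K\}}\big)$ | Left open | Hossain et al. (2021) |
| Algorithm 1 | $\widetilde O\big(\sqrt{NKT}+NK\big)$ | Yes | Jones et al. (2023) |
| Algorithm 1 | $9L\sqrt{NKT}+33L^2NK$ | Yes | Theorem 4.4 |

## 2 Other related works

Several later papers vary the model. Zhang, Vuong and Luo (2024) replace the product by the geometric mean, which changes the optimal dependence on $T$. Xu et al. (2025) let the learner probe arms before assigning them. For the theorem considered here, the only earlier proof we know is the original one.

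The closest techniques come from combinatorial bandits. Changing the factors of a product one at a time, while keeping the prefix products as weights, is a familiar step for cascading bandits (Kveton et al. 2015; Wang and Chen 2017). Merlis and Mannor (2019), Vial et al. (2022) and Liu et al. (2022) show that variance-sensitive confidence intervals reduce the dependence on the number of factors. Hu and Ghuge (2026) obtain a related saving in monotone stochastic optimization through a chain rule for the Hellinger distance. These works analyze other algorithms in other feedback models, but our proof rests on the same phenomenon. The smoothness bounds of Merlis and Mannor, Liu et al., and Hu and Ghuge combine errors in an $\ell_2$ fashion. We instead make the error bound affine at the outset, so that both the mixture over arms and the sum over rounds are handled by linearity.

Our probabilistic tools also have precedents. Concentration for the square root of an empirical mean goes back to Okamoto (1959) in the binomial case. Lemma 4.3 is a version of a counting lemma of Jones et al. Our proof of it uses the product of the pull counts, which is the diagonal case of the determinant potential from linear bandits (see Abbasi-Yadkori, Pál and Szepesvári 2011). From Jones et al. we also keep the optimism step and the use of Young's inequality to split a confidence width.

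## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$. Each arm $a\in[K]$ has a fixed, unknown distribution over reward vectors in $[0,1]^N$. Each pull reveals a fresh independent sample from that distribution. The coordinates of a sample may depend on one another arbitrarily. Let $\mu^\star_{j,a}$ be the mean reward of agent $j$ from arm $a$.

For a policy $\pi$ in the probability simplex $\Delta^K$ and a matrix $\mu\in[0,1]^{N\times K}$, put

$$
\mathrm{NSW}(\pi,\mu)=\prod_{j\in[N]}\ \sum_{a\in[K]}\pi_a\mu_{j,a}.
$$

This quantity lies in $[0,1]$ and is nondecreasing in each entry of $\mu$. Let $\pi^\star$ maximize $\mathrm{NSW}(\cdot,\mu^\star)$. In round $t$ the learner chooses a policy $\pi_t=(\pi_{a,t})_{a\in[K]}$ and pulls an arm $a_t\sim\pi_t$. Its regret is

$$
R_T=\sum_{t=1}^T\big(\mathrm{NSW}(\pi^\star,\mu^\star)-\mathrm{NSW}(\pi_t,\mu^\star)\big).
$$

Let $n_{a,t}$ count the pulls of arm $a$ before round $t$, and let $\hat\mu_{j,a,t}$ be agent $j$'s average reward over those pulls. Throughout, $\delta\in(0,1)$ and $L=\ln(4NKT/\delta)>1$. We assume $T>K$, since otherwise $R_T\le T\le K$ and all our regret bounds are immediate.

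## 4 Algorithm

We recall the algorithm of Jones et al.

> **Algorithm 1: Fair multi-agent UCB** (Jones et al. 2023)
>
> **Input:** $K,N,T,\delta$.
>
> In rounds $t=1,\dots,K$, let $\pi_t$ be the point mass on arm $t$, and pull that arm.
>
> In rounds $t=K+1,\dots,T$:
>
> 1. For every agent $j$ and arm $a$, set
> $$w_{j,a,t}=\sqrt{\frac{12(1-\hat\mu_{j,a,t})L}{n_{a,t}}}+\frac{12L}{n_{a,t}},\qquad U_{j,a,t}=\min\{\hat\mu_{j,a,t}+w_{j,a,t},\,1\}.$$
> 2. Choose $\pi_t\in\arg\max_{\pi\in\Delta^K}\mathrm{NSW}(\pi,U_t)$, where $U_t=(U_{j,a,t})_{j,a}$.
> 3. Pull $a_t\sim\pi_t$ and observe the reward vector.

Step 2 amounts to maximizing the concave function $\sum_j\ln\big(\sum_a\pi_aU_{j,a,t}\big)$ over the simplex. This is why the algorithm is efficient.

**Overall approach:** Introduce a parameter $\varepsilon>0$ that appears only in the analysis. If $m$ is a mean reward and $u$ is its upper confidence bound after $n$ pulls, then with high probability

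$$
0\le u-m\le\varepsilon(1-m)+b,
$$

where $b$ is of order $L/(\varepsilon n)$ for small $\varepsilon$. This inequality is affine, so it survives averaging over arms. It also survives multiplication over agents: the terms $b$ add up, but $\varepsilon$ is paid only once. The reciprocal pull counts sum to $\widetilde O(K)$ over time, so the regret is at most $\varepsilon T+\widetilde O(NK/\varepsilon)$. Balancing the two terms gives $\widetilde O(\sqrt{NKT})$.

### 4.1 Analysis

We state three lemmas and deduce the theorem. The lemmas are proved in Appendix B. The first is the multiplication step.

**Lemma 4.1.** *Let $\varepsilon,b\ge0$. Suppose that $0\le m_j\le u_j\le1$ and $u_j-m_j\le\varepsilon(1-m_j)+b$ for every $j\in[N]$. Then*

$$
\prod_ju_j-\prod_jm_j\le\varepsilon\Big(1-\prod_jm_j\Big)+Nb.
$$

The second says that the entries of $U_t$ satisfy a bound of the required form.

**Lemma 4.2.** *With probability at least $1-\delta/2$, simultaneously for all $K<t\le T$, $j\in[N]$, $a\in[K]$ and $\varepsilon>0$,*

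$$
0\le U_{j,a,t}-\mu^\star_{j,a}\le\varepsilon(1-\mu^\star_{j,a})+\Big(\frac9\varepsilon+16\Big)\frac{L}{n_{a,t}}.
$$

The third controls the last term over time.

**Lemma 4.3.** *Let $v_t=\sum_a\pi_{a,t}/n_{a,t}$ for $t>K$. With probability at least $1-\delta/2$,*

$$
\sum_{t=K+1}^Tv_t\le2KL.
$$

We can now prove the main theorem of Jones et al., with explicit constants.

**Theorem 4.4.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$
R_T\le9L\sqrt{NKT}+33L^2NK=\widetilde O\big(\sqrt{NKT}+NK\big).
$$

*Proof.* The conclusions of Lemmas 4.2 and 4.3 hold together with probability at least $1-\delta$. Assume that they do. Fix $\varepsilon>0$ and put $c=(9/\varepsilon+16)L$.

For a round $t>K$, let $m_j=\sum_a\pi_{a,t}\mu^\star_{j,a}$ and $u_j=\sum_a\pi_{a,t}U_{j,a,t}$. Both lie in $[0,1]$. Averaging Lemma 4.2 with the weights $\pi_{a,t}$ gives

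$$
0\le u_j-m_j\le\varepsilon(1-m_j)+cv_t.
$$

Monotonicity and the choice of $\pi_t$ give

$$
\mathrm{NSW}(\pi^\star,\mu^\star)\le\mathrm{NSW}(\pi^\star,U_t)\le\mathrm{NSW}(\pi_t,U_t)=\prod_ju_j.
$$

Since $\prod_jm_j=\mathrm{NSW}(\pi_t,\mu^\star)$, Lemma 4.1 yields

$$
\mathrm{NSW}(\pi^\star,\mu^\star)-\mathrm{NSW}(\pi_t,\mu^\star)\le\varepsilon\big(1-\mathrm{NSW}(\pi_t,\mu^\star)\big)+Ncv_t.
$$

Put $B=NKL^2$ and $Q=\sum_{t=1}^T\big(1-\mathrm{NSW}(\pi_t,\mu^\star)\big)$. The first $K$ rounds cost at most $K\le B$. Summing over the other rounds and applying Lemma 4.3,

$$
R_T\le B+\varepsilon Q+2NKLc=\varepsilon Q+\frac{18B}{\varepsilon}+33B.
$$

Taking the infimum over $\varepsilon>0$ gives

$$
R_T\le\sqrt{72BQ}+33B. \tag{1}
$$

The theorem follows because $Q\le T$ and $\sqrt{72}<9$. ∎

### 4.2 Two Refinements of the Regret Bound

The same proof shows that the additive term can be dropped, and that the algorithm does better when the optimal welfare is close to $1$.

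**Corollary 4.5.** *Let $\gamma=1-\mathrm{NSW}(\pi^\star,\mu^\star)$. With probability at least $1-\delta$, Algorithm 1 satisfies both*

$$
R_T\le15L\sqrt{NKT}\qquad\text{and}\qquad R_T\le17L\sqrt{\gamma NKT}+138L^2NK.
$$

*Proof.* Assume (1). Since also $R_T\le T$,

$$
R_T\le9\sqrt{BT}+\min\{33B,T\}\le(9+\sqrt{33})\sqrt{BT}\le15\sqrt{BT}.
$$

For the second bound, substitute $Q=\gamma T+R_T$ in (1):

$$
R_T\le\sqrt{72B\gamma T}+\sqrt{72BR_T}+33B\le\sqrt{72B\gamma T}+\tfrac12R_T+69B.
$$

Rearrange and use $2\sqrt{72}<17$. ∎

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Hossain, S.; Micha, E.; and Shah, N. 2021. Fair algorithms for multi-agent multi-armed bandits. In *NeurIPS*.

Hu, T.; and Ghuge, R. 2026. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

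Jones, M.; Nguyen, H. L.; and Nguyen, T. 2023. An efficient algorithm for fair multi-agent multi-armed bandit with low regret. In *AAAI*. arXiv:2209.11817.

Kaneko, M.; and Nakamura, K. 1979. The Nash social welfare function. *Econometrica* 47: 423–435.

Kveton, B.; Wen, Z.; Ashkan, A.; and Szepesvári, C. 2015. Combinatorial cascading bandits. In *NeurIPS*. arXiv:1507.04208.

Liu, X.; Zuo, J.; Wang, S.; Joe-Wong, C.; Lui, J. C. S.; and Chen, W. 2022. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. In *NeurIPS*. arXiv:2208.14837.

Merlis, N.; and Mannor, S. 2019. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. In *COLT*. arXiv:1905.03125.

Nash, J. F. 1950. The bargaining problem. *Econometrica* 18: 155–162.

Okamoto, M. 1959. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics* 10: 29–35.

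Vial, D.; Sanghavi, S.; Shakkottai, S.; and Srikant, R. 2022. Minimax regret for cascading bandits. In *NeurIPS*. arXiv:2203.12577.

Wang, Q.; and Chen, W. 2017. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In *NeurIPS*. arXiv:1703.01610.

Xu, T.; Liu, J.; Mattei, N.; and Zheng, Z. 2025. Fair algorithms with probing for multi-agent multi-armed bandits. arXiv:2506.14988.

Zhang, M.; Vuong, R. D.-C.; and Luo, H. 2024. No-regret learning for fair multi-agent social welfare optimization. In *NeurIPS*. arXiv:2405.20678.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $N,K,T$ | Numbers of agents, arms and rounds |
| $L$ | $\ln(4NKT/\delta)$ |
| $\pi_t,\ a_t$ | Policy and pulled arm in round $t$ |
| $n_{a,t}$ | Pulls of arm $a$ before round $t$ |
| $\mu^\star_{j,a},\ \hat\mu_{j,a,t}$ | True and empirical mean rewards |
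| $w_{j,a,t},\ U_{j,a,t}$ | Confidence width and upper confidence bound |
| $v_t$ | $\sum_a\pi_{a,t}/n_{a,t}$ |

## Appendix B: Missing Proofs

**Proof of Lemma 4.1.** Let $P_j=m_1\cdots m_j$, with $P_0=1$. Replace $u_j$ by $m_j$ one index at a time. All factors lie in $[0,1]$, and $P_{j-1}(1-m_j)=P_{j-1}-P_j$, so

$$
\prod_ju_j-P_N=\sum_{j=1}^NP_{j-1}(u_j-m_j)\prod_{i>j}u_i
\le\sum_{j=1}^N\big(\varepsilon(P_{j-1}-P_j)+b\big)=\varepsilon(1-P_N)+Nb.\qquad∎
$$

For Lemma 4.2 we use the Chernoff bound in Okamoto's square-root form. Its deviation is symmetric in the true and empirical means, so no conversion between the two is needed.

**Lemma B.1.** *Let $Z_1,\dots,Z_n$ be independent random variables in $[0,1]$, each with mean $x^2$, where $x\ge0$. Let $Y=\big(\frac1n\sum_iZ_i\big)^{1/2}$. For every $s>0$,*

$$
\Pr\big[|Y-x|>s\big]\le2e^{-ns^2}.
$$

*Proof.* If $x=0$, then $Y=0$ almost surely, so assume $x>0$. The two tails are $\{Y>z\}$ with $z=x+s$, and $\{Y<z\}$ with $z=x-s$. The second is empty when $z\le0$, so assume $z>0$ and set $\theta=z/x$.

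We have $\theta>1$ for the first tail and $\theta<1$ for the second. In either case, the tail event implies $\theta^{\sum_iZ_i}\ge\theta^{nz^2}$. By convexity of $r\mapsto\theta^r$ and the inequality $1+r\le e^r$,

$$
\mathbb E\,\theta^{Z_i}\le1+(\theta-1)x^2\le e^{xz-x^2},\qquad
\theta^{-z^2}=(x/z)^{z^2}\le e^{xz-z^2}.
$$

By independence and Markov's inequality, each tail has probability at most $e^{n(2xz-x^2-z^2)}=e^{-ns^2}$. ∎

**Proof of Lemma 4.2.** Draw $T$ independent reward vectors for each arm in advance, and let its $i$-th pull reveal the $i$-th vector. For each $(j,a,n)\in[N]\times[K]\times[T]$, apply Lemma B.1 with $s=\sqrt{L/n}$, taking $Z_i$ to be one minus agent $j$'s reward in the $i$-th vector of arm $a$. The total failure probability is at most $2NKTe^{-L}=\delta/2$.

Outside this failure event, for every $j$, $a$ and $K<t\le T$, the numbers

$$
x=\sqrt{1-\mu^\star_{j,a}},\qquad y=\sqrt{1-\hat\mu_{j,a,t}},\qquad s=\sqrt{L/n_{a,t}}
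$$

satisfy $|x-y|\le s$. Drop the subscripts and note that $w=\sqrt{12}\,ys+12s^2$. First,

$$
\mu^\star-\hat\mu=y^2-x^2\le2y(y-x)\le2ys\le w.
$$

Together with $\mu^\star\le1$, this gives $\mu^\star\le U$. Symmetrically, $\hat\mu-\mu^\star\le2xs$. Since $y\le x+s$ and $\sqrt{12}<4$,

$$
U-\mu^\star\le2xs+w\le6xs+16s^2\le\varepsilon x^2+\Big(\frac9\varepsilon+16\Big)s^2.
$$

The last step uses $6xs\le\varepsilon x^2+9s^2/\varepsilon$, which holds for every $\varepsilon>0$. ∎

**Proof of Lemma 4.3.** For $t>K$, let $\Phi_t=\prod_a1/n_{a,t}$. Then $\Phi_{K+1}=1$ and $\Phi_{T+1}\ge T^{-K}$. Pulling arm $a$ in round $t$ multiplies $\Phi_t$ by

$$
1-\frac1{n_{a,t}+1}\le1-\frac1{2n_{a,t}}.
$$

Write $\mathbb E_t$ for expectation given everything before $a_t$ is drawn, including $\pi_t$. Then

$$
\mathbb E_t[\Phi_{t+1}]\le\Phi_t(1-v_t/2)\le\Phi_te^{-v_t/2}.
$$

Thus $\Phi_t\exp\big(\frac12\sum_{K<\tau<t}v_\tau\big)$ is a supermartingale starting at $1$. With $V=\sum_{t=K+1}^Tv_t$, it follows that $\mathbb E[\Phi_{T+1}e^{V/2}]\le1$, and hence $\mathbb E\,e^{V/2}\le T^K$. By Markov's inequality,

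$$
\Pr[V>2KL]\le T^Ke^{-KL}=\Big(\frac{\delta}{4NK}\Big)^K\le\frac\delta2.\qquad∎
$$
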